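\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{tlemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\dd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cls}{c_{\mathrm{LS}}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dv}{div}

\title{Sharp Time-Uniform Convergence of Variance-Reduced\\ Replica Exchange Stochastic Gradient MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced replica exchange stochastic gradient Langevin dynamics (VR-reSGLD) decides its swaps from mini-batch energies; however, its known guarantee in the 2-Wasserstein ($\W$) distance grows with the number of iterations and has exponent $1/8$ in the learning rate $\eta$. For smooth and dissipative energies, we prove that the error is an exponentially decaying term plus $\mathcal O(\eta+\sqrt{m\eta/n})$, uniformly in time, where $m$ is the update period of the control variates and $n$ is the batch size. Replacing the Metropolis swap test by the logistic test improves this to $\mathcal O(\eta+m\eta/n)$. For a fixed swapping intensity we give matching lower bounds. Both upper bounds persist, up to a factor $\log^3(1/\eta)$, for intensities as large as order $1/\eta$. In particular, the logistic test may be applied at every iteration, whereas we show that doing so with the Metropolis test can leave a bias that does not vanish with $\eta$.
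\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) (Welling \& Teh, 2011) scales posterior sampling to large datasets, but it crosses energy barriers slowly. Replica exchange adds a chain at a higher temperature and lets the two chains swap positions (Chen et al., 2019; Deng et al., 2020). A swap test needs an energy difference, and mini-batch estimates of this difference are very noisy. Deng et al.\ (2021) reduced the noise with periodically updated control variates and gave a non-asymptotic $\W$ bound for the resulting algorithm, VR-reSGLD.

That bound leaves the accuracy of the algorithm undetermined. It diverges with the number of iterations. It contains a gradient-noise term that does not vanish with the learning rate $\eta$, and the swap noise enters it as $(m^2\eta/n)^{1/8}$. Moreover, its proof treats the swapping intensity $r$ as a constant, while the algorithm is run with a swap attempt at every iteration, which means $r=1/\eta$.

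In this paper we find \emph{the exact worst-case order of the bias} for a fixed intensity. It is $\eta+\sqrt{m\eta/n}$ for the Metropolis test of Deng et al.\ (2021), and $\eta+m\eta/n$ for the logistic test without any correction term. The bounds hold for the last iterate, uniformly in time, with no convexity and no Lipschitz Hessian. We then prove that \emph{raising the intensity to order $1/\eta$ costs at most a polylogarithmic factor}. This does not follow by adding up the errors of individual swaps, which loses a factor $\sqrt r$. Finally, we show that the Metropolis test with $r=1/\eta$ exactly can be inconsistent.

\section{Preliminaries}\label{sec:pre}

Write the energy as $L=\frac1N\sum_{i=1}^N\ell_i$ on $\R^d$, where $\ell_i/N$ is the contribution of the $i$-th data point. Fix temperatures $0<\tau_1<\tau_2$ and put $C_\tau=1/\tau_1-1/\tau_2$. For $x=(x^{(1)},x^{(2)})\in\R^{2d}$, let $\iota x=(x^{(2)},x^{(1)})$ be the swapped pair, and set
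\[
G(x)=L(x^{(1)})+L(x^{(2)}),\qquad T=\mathrm{diag}(\tau_1I_d,\tau_2I_d),\qquad
\pi(x)\propto e^{-L(x^{(1)})/\tau_1-L(x^{(2)})/\tau_2}.
\]
The replica exchange Langevin diffusion (reLD) follows $dX=-\nabla G(X)dt+\sqrt{2T}\,dB$ and jumps from $x$ to $\iota x$ at rate $rS(x)$, where
\[
S(x)=h(\Delta(x)),\qquad \Delta(x)=\log\frac{\pi(\iota x)}{\pi(x)}=C_\tau\big(L(x^{(1)})-L(x^{(2)})\big).
\]
We consider two acceptance functions $h$. Each comes with an exponent $\gamma$ and a maximal attempt probability $\bar p$:
\[
\begin{array}{llll}
\text{Metropolis test:}& h(z)=1\wedge e^z,&\gamma=1/2,&\bar p=1/2;\\
\text{logistic test (Barker, 1965):}& h(z)=1/(1+e^{-z}),&\gamma=1,&\bar p=1.
\end{array}
\]
Both satisfy $h(z)=e^zh(-z)$, so reLD is $\pi$-reversible. Its Dirichlet form is $\cE+r\cJ$, where
\[
\cE(g)=\int\nabla g\cdot T\nabla g\,d\pi,\qquad \cJ(g)=\frac12\int S\,(g\circ\iota-g)^2d\pi .
\]
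Let $\alpha$ be the largest constant for which the log-Sobolev inequality
\begin{equation}\label{lsi}
\alpha\,\KL(f\pi|\pi)\le 2(\cE+r\cJ)(\sqrt f)
\end{equation}
holds for all probability densities $f$, and let $1/\cls$ be its value at $r=0$. Smoothness and dissipativity give $\cls<\infty$ (Cattiaux et al., 2010; Raginsky et al., 2017). The constant $\alpha\ge1/\cls$ is non-decreasing in $r$ and measures the acceleration due to noiseless swaps. By Otto \& Villani (2000), every probability measure $\nu$ satisfies
\begin{equation}\label{tal}
\W^2(\nu,\pi)\le2\tau_2\cls\,\KL(\nu|\pi).
\end{equation}

For the law $\mu_k$ of the $k$-th iterate of VR-reSGLD, Theorem 3 of Deng et al.\ (2021) states
\begin{equation}\label{old}
\W(\mu_k,\pi)\le\mathcal O\Big(dk^{3/2}\eta\Big(\eta^{1/4}+\delta_0^{1/4}+\Big(\frac{m^2\eta}n\Big)^{1/8}\Big)\Big)+\mathcal O\big(e^{-k\eta(1+\delta_S)/\cls}\big),
\end{equation}
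where $\delta_0$ is the level of the gradient noise and $\delta_S\ge0$ is an acceleration constant. The second term is small only for large $k\eta$, and then the first term is at least of order $\eta^{-1/4}$. Even without the prefactor $k^{3/2}\eta$, the bias in (\ref{old}) would be of order $\eta^{1/8}+\delta_0^{1/4}$ for fixed $m$ and $n$.

\section{Swap Tests in Variance-Reduced Replica Exchange}

Algorithm \ref{alg} states VR-reSGLD for either test and a general intensity. As in Deng et al.\ (2021), the same batch is used for the gradient and for the swap test. Each control variate moves with its particle at a swap. This is equivalent to swapping temperatures instead of positions, and it is the convention on which their variance bound also rests.

\begin{algorithm}[h]
\caption{VR-reSGLD with acceptance function $h$ and attempt probability $p=r\eta\le1$.}\label{alg}
\begin{algorithmic}
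\STATE \textbf{Input} $\beta_0\sim\mu_0$ in $\R^{2d}$, control variate $\widehat\beta=\beta_0$, period $m$, batch size $n$.
\FOR{$k=1,2,\dots$}
\STATE \textbf{Sampling} Draw a batch $B_k$ of $n$ independent uniform indices and $\xi_k\sim N(0,I_{2d})$. Set
\[
\beta_k^-=\beta_{k-1}-\frac\eta n\sum_{i\in B_k}\big(\nabla\ell_i(\beta_{k-1}^{(1)}),\nabla\ell_i(\beta_{k-1}^{(2)})\big)+\sqrt{2\eta T}\,\xi_k .
\]
\STATE \textbf{Energy estimator} If $m$ divides $k$, set $\widehat\beta=\beta_k^-$. With $x=\beta_k^-$, set
\[
z_{k,i}=\ell_i(x^{(1)})-\ell_i(\widehat\beta^{(1)})-\ell_i(x^{(2)})+\ell_i(\widehat\beta^{(2)}),\qquad
\widetilde\Delta_k=\Delta(\widehat\beta)+\frac{C_\tau}n\sum_{i\in B_k}z_{k,i}.
\]
\STATE \textbf{Swap} With probability $p\,h(\widetilde\Delta_k-c_k)$, set $\beta_k=\iota\beta_k^-$ and replace $\widehat\beta$ by $\iota\widehat\beta$. Otherwise set $\beta_k=\beta_k^-$.
\ENDFOR
\end{algorithmic}
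\end{algorithm}

\paragraph{Variants of the swap test} The correction $c_k$ may be any quantity that is determined before iteration $k$ and has the order of the variance of the estimator (Assumption \ref{as3}). This includes $c_k=0$ and the moving-average correction of Deng et al.\ (2021). The logistic acceptance probability is at least half of the Metropolis one, so changing the test decreases $\alpha$ by at most a factor $2$.

\paragraph{Related work} The discretization bounds of Chen et al.\ (2019), Deng et al.\ (2020) and Lin et al.\ (2021) have constants that depend on the time horizon. For Gaussian estimators, Li et al.\ (2023, Theorem 4.1) state a bias of order $\eta^{1/2}$ plus noise terms that do not vanish with $\eta$. Zheng et al.\ (2024) treat bounded domains in $\mathcal W_1$. For a single chain, a bias of order $\eta$ is known with Lipschitz Hessians and a warm start (Li \& Wang, 2025), and under strong convexity (Pedrotti \& Whalley, 2026; Paulin \& Whalley, 2026). Our contribution concerns the swaps, which these three papers do not address. Variance corrections for noisy tests go back to Ceperley \& Dewing (1999). Nicholls et al.\ (2012) obtain a bias of the order of the variance when the noise is generated afresh at each step. Here the noise level depends on the past trajectory, and this produces a larger bias for the Metropolis test. The smoothness of the logistic test was exploited for mini-batches by Seita et al.\ (2016) and, in replica exchange, by Luo et al.\ (2019). Both add a compensating noise, which we do not need.

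\section{Theoretical properties}\label{sec:th}

Throughout, Assumptions \ref{as1}--\ref{as3} of Appendix \ref{app:pre} hold and $\eta\le\eta_0$. Both $1/\eta_0$ and the constants hidden in $\lesssim$ and $\mathcal O(\cdot)$ are polynomial in $d$, $1/\tau_1$, $\tau_2$, $\cls$ and the constants $C_L,Q,1/a_0,b_0,\kappa_0,\kappa_1$ of the assumptions. \emph{They do not depend on $k,\eta,m,n$ or $r$.} Put
\[
v=m\eta/n,\qquad \eps=\eta+v^\gamma,\qquad \Lambda=\min\{1+\sqrt r,\ \log^3(1/\eta)\}.
\]
The noise of the swap test is measured by $\sigma_k=C_\tau n^{-1/2}\max_{i\le N}|z_{k,i}|$. The first lemma saves a factor $m$ over the variance bound of Deng et al.\ (2021).

\begin{lemma}[Variance-reduced energy estimator]\label{l:var}
For each fixed $q\ge2$, we have $\|\sigma_k^2\|_q\lesssim(k\bmod m)\,\eta/n\le v$.
\end{lemma}

Let $\cF_k$ be the history up to iteration $k$, and let $\widetilde S_k=\E[h(\widetilde\Delta_k-c_k)\mid\cF_{k-1},\beta_k^-]$ be the effective swapping rate. We compare rates in the metric
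\[
\dd(a,a')=\max\Big\{\Big|\log\frac a{a'}\Big|,\ \Big|\log\frac{1-\bar pa}{1-\bar pa'}\Big|\Big\}.
\]

\begin{lemma}[Relative error of the swapping rate]\label{l:swap}
If $v\le1$, then $\|\dd(\widetilde S_k,S(\beta_k^-))\|_2\lesssim\eps$ for all $k$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:conv}. We compare the algorithm with a modification of reLD that still preserves $\pi$ and is closer to the Euler scheme. Let $t_k=k\eta$, and let $\vartheta_t=t_k-t$ for $t\in[t_{k-1},t_k)$. Let $G_\eta=G*N(0,\eta^2I)$ and $A=\nabla^2G_\eta$. For $\lambda\in[0,1]$, define
\[
T_\lambda=\lambda T+(1-\lambda)\iota T\iota,\qquad M_t^\lambda=T_\lambda(I+\vartheta_tA),\qquad
b_t^\lambda=-(I+\vartheta_tA)\nabla G+\vartheta_t\,T_\lambda\!:\!\nabla^3G_\eta,
\]
where $(M\!:\!\nabla^3G_\eta)_i=\sum_{j,l}M_{jl}\partial_{ijl}G_\eta$. Consider
\begin{equation}\label{sde}
dY_t=\big(b_t^{\lambda_t}(Y_t)+u_t\big)dt+\sqrt{2M_t^{\lambda_t}(Y_t)}\,dB_t .
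\end{equation}
Since $b^1_t=\dv M^1_t+M^1_t\nabla\log\pi$, the generator for $\lambda_t=1$ and $u=0$ is $\pi^{-1}\dv(\pi M_t^1\nabla\,\cdot\,)$.

We call a right-continuous process $Y$ with $Y_0\sim\mu_0$ a \emph{perturbed reLD} if it has the following properties. Between grid times it solves (\ref{sde}) with $\lambda_t=1$ and a progressive $u$. At each $t_k$, $k\ge1$, it is swapped with conditional probability $p\widetilde S_k$ given the past. Finally, for some $C_1\lesssim1$ and all $t$, $k$ and $\delta\in[\eta,1/2]$,
\begin{equation}\label{pert}
\|u_t\|_2\lesssim\eta,\quad \|\dd(\widetilde S_k,S(Y_{t_k-}))\|_2\lesssim\eps,\quad
\|Y_t\|_4\lesssim1,\quad \PP\big(|Y_t|>C_1\log\tfrac1\delta\big)\lesssim\delta^4 .
\end{equation}

\begin{theorem}[Exponential convergence]\label{t:conv}
If $0\le r\eta\le\bar p$, the law $\nu_t$ of a perturbed reLD satisfies, for all $k$,
\[
\KL(\nu_{k\eta}|\pi)\lesssim e^{-\alpha k\eta/21}+\eta^2+r\eps^2,\qquad
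\W(\nu_{k\eta},\pi)\lesssim e^{-\alpha k\eta/50}+\Lambda\eps .
\]
\end{theorem}

The proof is in Appendix \ref{app:conv}. Noisy swaps produce entropy at rate $r\eps^2$, but swaps also dissipate it at rate $r\cJ$. Hence $\cJ$ is of order $\eps^2$ on time average, however large $r$ is. The unordered pair of particles therefore has the marginals of an infinite swapping diffusion (Dupuis et al., 2012) whose diffusion coefficient is perturbed by $\mathcal O(\eps)$. The order of the pair is determined by the last few swap attempts, so only their errors need to be added.

\begin{theorem}[Diffusion approximation]\label{t:disc}
If $v\le1$, Algorithm \ref{alg} can be coupled with a perturbed reLD $Y$ such that $\sup_k\|\beta_k-Y_{k\eta}\|_8\lesssim\eta$.
\end{theorem}

The proof is in Appendix \ref{app:disc}. The drift $u$ pulls $Y$ towards the algorithm, as in coupling by change of measure (Arnaudon et al., 2006) and shifted composition (Altschuler \& Chewi, 2024). The two theorems and the triangle inequality give the main result for $v\le1$. For $v>1$ it follows from the moment bound of Lemma \ref{l:mom}.

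\begin{theorem}\label{t:main}
Let $\eta\le\eta_0$ and $0\le r\eta\le\bar p$. For all $k\ge0$ and $m,n\ge1$,
\[
\W(\mu_k,\pi)\lesssim e^{-\alpha k\eta/50}+\min\Big\{1+\sqrt r,\ \log^3\frac1\eta\Big\}\Big(\eta+\Big(\frac{m\eta}n\Big)^{\gamma}\Big),
\]
where $\gamma=1/2$ for the Metropolis test and $\gamma=1$ for the logistic test.
\end{theorem}

Compared with (\ref{old}), the growth in $k$ and the term $\delta_0^{1/4}$ are gone, and any batch size is allowed. The decay rate is governed by the noiseless swaps. It carries an absolute factor $1/50$ that is absent from (\ref{old}); we have optimized neither this factor nor the power of $d$.

An iteration costs $\mathcal O(n+N/m)$ evaluations on average. With the logistic test, $m=n=\lceil\sqrt N\rceil$ and fixed problem constants, accuracy $\epsilon$ is thus reached with $\widetilde{\mathcal O}(\sqrt N/\epsilon)$ evaluations.

\section{Examples and lower bounds}\label{sec:ex}

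Let $d=1$, $N=2$, $\mu_0=N(0,I/4)$, and let $\cB=\limsup_k\W(\mu_k,\pi)$ be the asymptotic bias.

\subsection{A Gaussian target}
Take $\ell_1(x)=\ell_2(x)=x^2/2$. Swaps preserve the norm, so $\E|\beta_k|^2=(1-\eta)^2\E|\beta_{k-1}|^2+2\eta(\tau_1+\tau_2)$. Comparing second moments gives, for either test and all $r,m,n$,
\begin{equation}\label{gauss}
\cB\ge\sqrt{\tau_1+\tau_2}\,\big((1-\eta/2)^{-1/2}-1\big)\ge\tfrac14\sqrt{\tau_1+\tau_2}\;\eta .
\end{equation}

\subsection{An energy with two plateaus}
Let $L$ be smooth, equal to $x^2/2$ for $|x|\ge6$, and constant on each of $[1,4]$ and $[-4,-1]$. Choose the heights so that $C_\tau(L(2)-L(-2))$ is $0$ for the Metropolis test and $1$ for the logistic test. Let $\ell_1=L+g_0$ and $\ell_2=L-g_0$, where $g_0\in C_c^\infty$ satisfies $g_0(x)=x$ on $[1,4]$ and $g_0=0$ on $[-4,-1]$.

Only the right plateau is noisy. A hot particle moves away from its control variate faster than a cold one. A swap and its reverse are therefore tested with different noise levels.

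\begin{theorem}[Lower bounds]\label{t:low}
For this energy the following hold. Any correction satisfying Assumption \ref{as3} is allowed for the Metropolis test, and $c_k=0$ for the logistic test.
\begin{enumerate}
\item[(a)] For each fixed $r>0$ there are $c,C>0$ such that $\cB\ge c(m\eta/n)^\gamma-C\eta$ whenever $m\ge2$, $m\eta\le c$ and $n\ge1$.
\item[(b)] For the Metropolis test with $r=1/\eta$, $m=2$ and any fixed $n$, we have $\liminf_{\eta\to0}\cB>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:low}. By (\ref{gauss}) and (a), the larger bias of the two examples is at least a constant times $\eta+(m\eta/n)^\gamma$. This matches Theorem \ref{t:main} for every fixed $r>0$. By (b), the Metropolis case of Theorem \ref{t:main} cannot be extended to $r\eta=1$.

\section{Conclusion}

We have proved time-uniform error bounds for VR-reSGLD that are sharp in the learning rate, the update period and the batch size at every fixed swapping intensity. They lose at most a polylogarithmic factor when swaps are attempted at a constant fraction of the iterations. The logistic test squares the worst-case error due to the energy noise, and it remains consistent when used at every iteration. We do not know whether the logarithmic factor is necessary, and we have not treated the Metropolis test for $1/2<r\eta<1$.

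\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
J. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.

M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 2006.

A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Aust. J. Phys.}, 1965.

G. Brunick and S. Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Ann. Appl. Probab.}, 2013.

P. Cattiaux, A. Guillin and L. Wu. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. \emph{Probab. Theory Relat. Fields}, 2010.

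D. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. \emph{J. Chem. Phys.}, 1999.

Y. Chen, J. Chen, J. Dong, J. Peng and Z. Wang. Accelerating nonconvex learning via replica exchange Langevin diffusion. \emph{ICLR}, 2019.

W. Deng, Q. Feng, L. Gao, F. Liang and G. Lin. Non-convex learning via replica exchange stochastic gradient MCMC. \emph{ICML}, 2020.

W. Deng, Q. Feng, G. Karagiannis, G. Lin and F. Liang. Accelerating convergence of replica exchange stochastic gradient MCMC via variance reduction. \emph{ICLR}, 2021. arXiv:2010.01084.

P. Dupuis, Y. Liu, N. Plattner and J. D. Doll. On the infinite swapping limit for parallel tempering. \emph{Multiscale Model. Simul.}, 2012.

I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Relat. Fields}, 1986.

G. Li, G. Lin, Z. Zhang and Q. Zhou. Fast replica exchange stochastic gradient Langevin dynamics. arXiv:2301.01898, 2023.

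L. Li and Y. Wang. A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. \emph{CSIAM Trans. Appl. Math.}, 2025.

G. Lin, Y. Wang and Z. Zhang. Multi-variance replica exchange stochastic gradient MCMC for inverse and forward Bayesian physics-informed neural network. arXiv:2107.06330, 2021.

R. Liptser and A. Shiryaev. \emph{Statistics of Random Processes I}. Springer, 2001.

R. Luo, Q. Zhang, Y. Yang and J. Wang. Replica-exchange Nos\'e-Hoover dynamics for Bayesian learning on large datasets. arXiv:1905.12569, 2019.

L. Miclo. Remarques sur l'hypercontractivit\'e et l'\'evolution de l'entropie pour des cha\^ines de Markov finies. \emph{S\'eminaire de Probabilit\'es XXXI}, 1997.

G. Nicholls, C. Fox and A. Muir Watt. Coupled MCMC with a randomized acceptance probability. arXiv:1205.6857, 2012.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.

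D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026.

F. Pedrotti and P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.

D. Seita, X. Pan, H. Chen and J. Canny. An efficient minibatch acceptance test for Metropolis-Hastings. arXiv:1610.06848, 2016.

M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.

H. Zheng, H. Du, Q. Feng, W. Deng and G. Lin. Constrained exploration via reflected replica exchange stochastic gradient Langevin dynamics. arXiv:2405.07839, 2024.
\par}

\appendix

\section{Preliminaries}\label{app:pre}

\textbf{Notation} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q(\PP)$ norm and $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. Outside Theorem \ref{t:low} and its proof, $C$ denotes a constant with $C\lesssim1$. The gradient noise $\zeta_k$ is defined by
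\[
\beta_k^-=\beta_{k-1}-\eta\big(\nabla G(\beta_{k-1})+\zeta_k\big)+\sqrt{2\eta T}\,\xi_k .
\]

\begin{assumption}[Smoothness]\label{as1}
Each $\nabla\ell_i$ is $C_L$-Lipschitz. We put $Q=\max_i|\nabla\ell_i(0)|$.
\end{assumption}
\begin{assumption}[Dissipativity]\label{as2}
There are $a_0>0$ and $b_0\ge0$ with $x\cdot\nabla L(x)\ge a_0|x|^2-b_0$ for all $x$.
\end{assumption}
\begin{assumption}[Initialization and correction]\label{as3}
We have $\KL(\mu_0|\pi)\le\kappa_0$ and $\log\E e^{|\beta_0|^2}\le\kappa_0$. The correction $c_k$ is $\cF_{k-1}$-measurable and $\|c_k\|_2\le\kappa_1v$.
\end{assumption}

Assumptions \ref{as1} and \ref{as2} and both conditions on $\mu_0$ are also used by Deng et al.\ (2021). Their correction is a fixed multiple of a moving average of variance estimates. The sample-variance estimate of the variance of $\widetilde\Delta_j$ is at most $2\sigma_j^2$. Lemma \ref{l:var} does not use the bound on $c_k$, so it shows that such a correction is admissible if the average starts at $\mathcal O(v)$.

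We collect some elementary facts. First, $\E[\zeta_k|\cF_{k-1}]=0$ and $|\zeta_k|\lesssim1+|\beta_{k-1}|$. Mollification gives
\begin{equation}\label{moll}
\|A\|_{\rm op}\le C_L,\qquad|\nabla G_\eta-\nabla G|\lesssim\eta,\qquad|\nabla^3G_\eta|\lesssim1/\eta .
\end{equation}
The matrix $A$ is symmetric and block diagonal, so it commutes with $T_\lambda$. We take $C_L\eta\le1/2$, so that $\frac12T_\lambda\preceq M_t^\lambda\preceq\frac32T_\lambda$.

Second, $\alpha\le C_L$ for every $r$. Indeed, linearizing (\ref{lsi}) at the symmetric function $g=x_1^{(1)}+x_1^{(2)}$ gives $\alpha\,\mathrm{Var}_\pi(g)\le\tau_1+\tau_2$. The Cram\'er--Rao inequality gives $\mathrm{Var}_\pi(g)\ge(\tau_1+\tau_2)/C_L$.

Third, let $p\le\bar p$, and let $Kg=g+pS\,(g\circ\iota-g)$ be the exact swap kernel, which is $\pi$-reversible. On each pair $\{x,\iota x\}$ its eigenvalues are $1$ and $1-p(S(x)+S(\iota x))\in[0,1-p]$. Hence $0\preceq K\preceq I$, and
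\begin{equation}\label{K}
p\cJ(g)=\langle g,(I-K)g\rangle_\pi\le\|g\|_\pi^2-\|Kg\|_\pi^2\le\|g\|^2_\pi .
\end{equation}

Finally, let $\Phi(z)=\min(z,z^2)$ for $z\ge0$, and let $\mathrm{kl}$ be the relative entropy of Bernoulli laws. Then $\Phi(z+z')\le4\Phi(z)+4\Phi(z')$, and for $p\le\bar p$,
\begin{equation}\label{kl}
\dd(h(z),h(z'))\le|z-z'|,\qquad \mathrm{kl}(pa|pa')\le4p\,\Phi(\dd(a,a')).
\end{equation}
The first bound holds because $\log h$ is $1$-Lipschitz. For the Metropolis test the second entry of $\dd$ is at most the first, and for the logistic test $1-h(z)=h(-z)$. For the second bound, convexity gives $\mathrm{kl}(pa|pa')\le(p/\bar p)\,\mathrm{kl}(\bar pa|\bar pa')$. If $P,P'$ are the last two Bernoulli laws, their relative entropy is at most $\sum_i(P_i-P_i')\log(P_i/P_i')\le2\dd\min(1,\dd)$.

\section{Exponential convergence with noisy swaps}\label{app:conv}

\begin{proof}[Proof of Lemma \ref{l:var}]
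Write $k=k_0+j$ with $j=k\bmod m$. Smoothness gives
\[
|z_{k,i}|\lesssim(1+|\beta_k^-|+|\widehat\beta|)\,|\beta_k^--\widehat\beta| .
\]
Here $|\beta_k^-|=|\beta_k|$ and $|\widehat\beta|=|\beta_{k_0}|$. Since $\widehat\beta$ is swapped together with the particles,
\[
|\beta_k^--\widehat\beta|=\Big|\sum_{l=k_0+1}^k\iota^{N_l}(\beta_l^--\beta_{l-1})\Big|,
\]
where $N_l$ counts the swaps at iterations $k_0+1,\dots,l-1$ and is $\cF_{l-1}$-measurable. By Lemma \ref{l:mom}, the gradient terms contribute $\mathcal O(j\eta)$ in $L^{4q}$. The Gaussian terms form a martingale and contribute $\mathcal O(\sqrt{j\eta})$ by (\ref{smooth}). The whole expression is also $\mathcal O(1)$ in $L^{4q}$, so it is $\mathcal O(\sqrt{j\eta})$ for all $j$. H\"older's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:swap}]
Condition on $\cF_{k-1}$ and $\beta_k^-$, which fixes all $z_{k,i}$. Let $\E_1$ be the conditional expectation over the batch, and let $\E_0$ be the expectation over an independent fresh batch. Put $Z=\widetilde\Delta_k-\Delta(\beta_k^-)$. Then $\E_0Z=0$, and Hoeffding's lemma gives $\E_0e^{tZ}\le e^{t^2\sigma_k^2/2}$.

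Let $O=\beta_k^--\beta_{k-1}+\eta\nabla G(\beta_{k-1})$ and $w=1+|\beta_{k-1}|$. By Bayes' formula, $\E_1$ has density $\varpi=e^\Gamma/\E_0e^\Gamma$ with respect to $\E_0$, where
\[
\Gamma=-\zeta_k\cdot(2T)^{-1}(O+\eta\zeta_k/2),\qquad|\Gamma|\le\theta_k:=C(w|O|+\eta w^2).
\]
By Lemma \ref{l:mom}, $\|\theta_k\|_q\lesssim\sqrt\eta$ for each fixed $q$. Jensen's inequality and Hoeffding's lemma give $\E_0\varpi^2\le\E_0e^{2(\Gamma-\E_0\Gamma)}\le e^{2\theta_k^2}$. By Cauchy--Schwarz,
\begin{equation}\label{mgf}
\E_1e^{tZ}\le\exp(\theta_k^2+t^2\sigma_k^2),\qquad t\in\R .
\end{equation}
Taking $t=\pm1$ gives $|\E_1Z|\le\theta_k^2+\sigma_k^2$. Taking $t=\pm1/\sigma_k$ and using the concavity of $x\mapsto\log^2(e+x)$ on $[0,\infty)$ gives $\E_1Z^2\lesssim\varsigma^2$, where $\varsigma=\sigma_k(1+\theta_k^2)$.

Let $z=\Delta(\beta_k^-)-c_k$. The function $\log h$ is concave, with a supergradient $t\in[0,1]$ at $z$. For the logistic test, $(\log h)''\ge-1/4$. Therefore
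\[
tZ\ \ge\ \log\frac{h(z+Z)}{h(z)}\ \ge\
\begin{cases}-|Z|&\text{(Metropolis)},\\ tZ-Z^2/8&\text{(logistic)}.\end{cases}
\]
Recall that $\widetilde S_k=\E_1h(z+Z)$. Using (\ref{mgf}) for the upper bound and Jensen's inequality for the lower bound, we get $|\log(\widetilde S_k/h(z))|\lesssim\theta_k^2+\varsigma^2+\varsigma^{2\gamma}$. For the logistic test, the same argument applies to $1-\widetilde S_k=\E_1h(-z-Z)$. With (\ref{kl}), this gives
\[
\dd(\widetilde S_k,S(\beta_k^-))\lesssim\theta_k^2+\varsigma^2+\varsigma^{2\gamma}+|c_k| .
\]
By Lemma \ref{l:var} and Assumption \ref{as3}, the right side is $\mathcal O(\eta+v+v^\gamma)=\mathcal O(\eps)$ in $L^2$.
\end{proof}

To treat large $r$ we need the law of the unordered pair. Define
\[
\bar\pi=\tfrac12(\pi+\pi\circ\iota),\qquad\rho=\frac{\pi}{\pi+\pi\circ\iota}=\frac1{1+e^{\Delta}} .
\]
The generator of (\ref{sde}) with $u=0$ is affine in $\lambda$. For $\lambda=0$ it is the image under $\iota$ of the generator for $\lambda=1$. Hence for $\lambda_t=\rho(Y_t)$ it equals $\bar\pi^{-1}\dv(\bar\pi M_t^\rho\nabla\,\cdot\,)$.

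\begin{proof}[Proof of Theorem \ref{t:conv}]
Put $\omega=\alpha/21$ and $f_t=d\nu_t/d\pi$. These densities exist by Lemma \ref{l:ent}.

\medskip\noindent\textbf{Step 1: entropy production.}
Let $H_0=\KL(\mu_0|\pi)$, and let $H_k=\KL(\nu_{t_k-}|\pi)$ for $k\ge1$. For $k\ge1$, set
\[
\chi_k=2\,\E\,\mathrm{kl}\big(p\widetilde S_k\,\big|\,pS(Y_{t_k-})\big)+\tau_1^{-1}\int_{t_k}^{t_{k+1}}\E|u_t|^2dt .
\]
By (\ref{pert}) and (\ref{kl}), $\chi_k\lesssim\eta(\eta^2+r\eps^2)$. Define $\chi_0$ in the same way, with the first term replaced by $1$. Put $\Gamma_k=H_k-H_{k+1}+\chi_k$.

Apply Lemma \ref{l:ent}(a) to the swap at $t_k$, and Lemma \ref{l:ent}(b) to the diffusion that follows. This gives
\begin{equation}\label{s1}
\int_{t_k}^{t_{k+1}}\cE(\sqrt{f_t})\,dt\le\Gamma_k .
\end{equation}
Next fix $t\in(t_k,t_{k+1})$ and let $g=P_{t_k,t}\sqrt{f_t}$. Apply Lemma \ref{l:ent}(a) from time $t_k-$ to time $t$ with the kernel $KP_{t_k,t}$, bounding its cost by the chain rule and (\ref{gir}). Then apply part (b) on $[t,t_{k+1})$. For $k\ge1$ we obtain $1-\|Kg\|_\pi^2\le\Gamma_k$. Since $\|g\|_\pi\le1$, (\ref{K}) gives $p\cJ(g)\le\Gamma_k$. This also holds for $k=0$, because $\Gamma_0\ge1$. By (\ref{K}) and (\ref{move}),
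\[
p\cJ(\sqrt{f_t})\le2p\cJ(g)+2\|\sqrt{f_t}-g\|_\pi^2\le2\Gamma_k+2\eta\,\cE(\sqrt{f_t}).
\]
Integrating, and using (\ref{s1}) and $p=r\eta$, we find
\[
I_k:=\int_{t_k}^{t_{k+1}}(\cE+r\cJ)(\sqrt{f_t})\,dt\le5\Gamma_k .
\]
On this interval $\KL(\nu_t|\pi)\ge H_{k+1}-\chi_k$, so (\ref{lsi}) gives $I_k\ge\frac{\alpha\eta}2(H_{k+1}-\chi_k)$. Since $\alpha\eta\le1/2$, the two bounds on $I_k$ yield
\[
e^{\omega\eta}H_{k+1}+\tfrac1{10}I_k\le\big(1+\tfrac{\alpha\eta}{20}\big)H_{k+1}+\tfrac1{10}I_k\le H_k+2\chi_k .
\]
Multiply by $e^{\omega t_k}$ and sum over $k$. The swap at $t_k$ increases the entropy by at most $\chi_k$, so
\begin{equation}\label{prod}
\KL(\nu_{t_k}|\pi)+\int_0^{t_k}e^{-\omega(t_k-t)}(\cE+r\cJ)(\sqrt{f_t})\,dt\lesssim e^{-\omega t_k}+\eta^2+r\eps^2 .
\end{equation}
This proves the first claim. By (\ref{tal}), it also proves the second claim with $1+\sqrt r$ in place of $\Lambda$.

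\medskip\noindent\textbf{Step 2: reduction to large $r$.}
Fix $k$ and let $\delta=\eps+e^{-\omega t_k/2}$. Since $\W(\nu_{t_k},\pi)\lesssim1$, we may assume $\delta\le1/3$, so that $t_k\ge2/\omega$. Let $R=C_1\log(1/\delta)$, where we may take $C_1\ge1$. It suffices to prove
\begin{equation}\label{goal}
\W(\nu_{t_k},\pi)\lesssim R^3\delta,
\end{equation}
because $\delta\log^3(1/\delta)\lesssim\eps\log^3(1/\eta)+e^{-\alpha t_k/50}$.

Let $C_2\ge1$ be a constant, fixed in Step 4. If $r\le2\omega C_2R^2$, then (\ref{goal}) follows from (\ref{prod}) and (\ref{tal}). Otherwise $1/r\lesssim1$, and $j=\lceil C_2R^2/p\rceil$ satisfies $jp\lesssim R^2$ and $j\eta\le1/\omega$. Put $l=k-j\ge0$. By (\ref{prod}),
\begin{equation}\label{two}
\int_0^{t_l}e^{-\omega(t_l-t)}\cJ(\sqrt{f_t})\,dt\lesssim\delta^2,\qquad\int_{t_l}^{t_k}\cE(\sqrt{f_t})\,dt\lesssim r\delta^2 .
\end{equation}
We also use
\begin{equation}\label{tail}
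\E\big[(1+|Y_t|^2)\mathbf 1_{|Y_t|>R}\big]\lesssim\delta^2,\qquad
\Phi(|\Delta(x)-\Delta(y)|)\lesssim R^2|x-y|^2+(1+|x|^2)\mathbf 1_{|x|>R}.
\end{equation}
The first bound follows from (\ref{pert}) and Cauchy--Schwarz, and it extends to $Y_{t-}$ by Fatou's lemma. The second follows from $|\Delta(x)-\Delta(y)|\lesssim(1+|x|+|x-y|)|x-y|$. Here we use $\Phi(z)\le z^2$ when $|x|\le R$ and $|x-y|\le1$, and $\Phi(z)\le z$ otherwise.

\medskip\noindent\textbf{Step 3: the unordered pair.}
Let $\mathsf j_t\in\{0,1\}$ be the number of swaps in $[0,t]$ plus an independent fair bit, modulo $2$. Then $\mathsf j_t$ is uniform and independent of $Y_t$. The process $\bar Y_t=\iota^{\mathsf j_t}Y_t$ is continuous and solves (\ref{sde}) with $\lambda_t=1-\mathsf j_t$ and extra drift $\iota^{\mathsf j_t}u_t$. Its density is $\bar\nu_t=\frac12(\nu_t+\nu_t\circ\iota)$, and
\[
\PP(\mathsf j_t=0\mid\bar Y_t=y)=\widehat\rho_t(y):=\frac{\nu_t(y)}{\nu_t(y)+\nu_t(\iota y)} .
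\]
Write $f=f_t$, $f'=f\circ\iota$ and $\bar f=\rho f+(1-\rho)f'=d\bar\nu_t/d\bar\pi$. Then $\widehat\rho_t-\rho=\rho(1-\rho)(f-f')/\bar f$. Cauchy--Schwarz gives $\rho(1-\rho)(\sqrt f+\sqrt{f'})^2\le\bar f$. Since $\rho\bar\pi=\pi/2$ and $1-\rho\le S$,
\begin{equation}\label{imb}
\int(\widehat\rho_t-\rho)^2d\bar\nu_t\le\int\rho(1-\rho)(\sqrt f-\sqrt{f'})^2d\bar\pi\le\cJ(\sqrt{f_t}).
\end{equation}

We now use the mimicking theorem (Gy\"ongy, 1986; Brunick \& Shreve, 2013, Corollary 3.7). It applies to an It\^o process whose drift and diffusion matrix are integrable on bounded time intervals. It states that the equation obtained by conditioning these coefficients on the current position has a weak solution with the same one-time marginals. As $b^\lambda$ and $M^\lambda$ are affine in $\lambda$, we obtain a process $U_t\sim\bar\nu_t$ that solves (\ref{sde}) with $\lambda_t=\widehat\rho_t(U_t)$ and an extra drift $\bar u_t$ satisfying $\|\bar u_t\|_2\lesssim\eta$.

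Let $V$ solve (\ref{sde}) with the same Brownian motion, $V_0=U_0$, $\lambda_t=\rho(V_t)$, and extra drift $\kappa(U_t-V_t)$, where $\kappa\ge1$. The coefficients of this equation are locally Lipschitz with linear growth. Put $D=U-V$ and $\widehat D=\widehat U-\widehat V$, in the notation of Lemma \ref{l:euler}. Then $|\widehat D-D|\le C_L\eta|D|\le|D|/2$. Between grid times, that lemma gives
\[
d\widehat D=\Big(\bar u-\kappa D+\mathcal O(\eta)\big(1+|U|+|\bar u|+\kappa|D|\big)\Big)dt+\Big(\sqrt{2T_{\widehat\rho_t(U)}}-\sqrt{2T_{\rho(V)}}+\mathcal O(\eta)\Big)dB .
\]
We have $|\rho(x)-\rho(y)|^2\le\Phi(|\Delta(x)-\Delta(y)|)$. Hence (\ref{tail}) and (\ref{imb}) give
\[
\E|\widehat\rho_t(U_t)-\rho(V_t)|^2\lesssim\cJ(\sqrt{f_t})+R^2\E|D_t|^2+\delta^2 .
\]
Since $2\widehat D\cdot D\ge|D|^2$, It\^o's formula gives, for $\eta\le\eta_0$,
\[
\frac d{dt}\E|\widehat D_t|^2\le-\Big(\frac{3\kappa}4-CR^2\Big)\E|D_t|^2+C\big(\delta^2+\cJ(\sqrt{f_t})\big).
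\]
At a grid time $|\widehat D|$ is multiplied by at most $1+C_L\eta$. Thus $F(t)=e^{-2C_L\vartheta_t}\E|\widehat D_t|^2$ has no upward jumps, and it is within absolute constant factors of $\E|D_t|^2$. Choosing $\kappa=CR^2$ with $C$ large, we get
\[
F'\le-\omega F-\tfrac\kappa8\,\E|D_t|^2+C\big(\delta^2+\cJ(\sqrt{f_t})\big).
\]
Since $F(0)=0$, the first bound in (\ref{two}) yields
\begin{equation}\label{UV}
\E|D_{t_l}|^2+\kappa\int_0^{t_l}e^{-\omega(t_l-t)}\E|D_t|^2dt\lesssim\delta^2 .
\end{equation}

Now apply $\iota$ to the whole triple $(U,V,B)$ with probability $1/2$, independently. The equation for $V$, the law of $U_t$ and (\ref{UV}) are unchanged, and the law of $V_t$ becomes symmetric. For a symmetric density, the entropy and the diffusion form with respect to $\bar\pi$ equal those with respect to $\pi$, and $\cJ$ vanishes. So (\ref{lsi}) bounds the dissipation in Lemma \ref{l:ent}(b) from below by $\frac\alpha2\KL(\law V_t|\bar\pi)$. Also $\KL(\law V_0|\bar\pi)\le\kappa_0$ by convexity. Gr\"onwall's lemma and (\ref{UV}) give
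\begin{equation}\label{KV}
\KL(\law V_{t_l}|\bar\pi)\lesssim e^{-\omega t_l}+\kappa^2\int_0^{t_l}e^{-\omega(t_l-t)}\E|D_t|^2dt\lesssim R^2\delta^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: restoring the order.}
From now on write $U,V$ for $U_{t_l},V_{t_l}$. Draw $J_l\in\{0,1\}$ with $\PP(J_l=0|U,V)=\widehat\rho_{t_l}(U)$. Then $X_l=\iota^{J_l}U$ has law $\nu_{t_l}$. For $i=l+1,\dots,k$, do the following with fresh randomness:
\begin{itemize}
\item move from $X_{i-1}$ to $X_i^-$ by an optimal transport plan between $\nu_{t_{i-1}}$ and $\nu_{t_i-}$;
\item draw $S_i'$ from the conditional law of $\widetilde S_i$ given $Y_{t_i-}=X_i^-$;
\item with probability $pS_i'$ set $(X_i,J_i)=(\iota X_i^-,1-J_{i-1})$, and otherwise set $(X_i,J_i)=(X_i^-,J_{i-1})$.
\end{itemize}
By induction, $(X_i^-,S_i')$ has the law of $(Y_{t_i-},\widetilde S_i)$, and $X_i\sim\nu_{t_i}$. Put $X_i'=\iota^{J_i}V$.

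Between grid times, $\nu_t$ solves the continuity equation with velocity $\E[u_t|Y_t=\cdot\,]-M^1_t\nabla\log f_t$. The squared $L^2(\nu_t)$ norm of this velocity is $\mathcal O(\eta^2+\cE(\sqrt{f_t}))$. The $\W$ length of such a curve is at most the time integral of the norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). By (\ref{UV}), (\ref{two}) and $j\eta r=jp\lesssim R^2$,
\begin{equation}\label{XX}
\|X_i-X_i'\|_2=\|X_i^--X_{i-1}'\|_2\lesssim\delta+\Big(j\eta\int_{t_l}^{t_k}\big(\eta^2+\cE(\sqrt{f_t})\big)dt\Big)^{1/2}\lesssim R\delta .
\end{equation}

Let $\mathbf P$ be the law of $(V,J_l,\dots,J_k)$. Let $\mathbf Q$ give $(V,J_l)$ the same law and then flip $J_{i-1}$ with probability $pS(\iota^{J_{i-1}}V)$ at step $i$. The chain rule and convexity, followed by (\ref{kl}), (\ref{pert}), (\ref{tail}) and (\ref{XX}), give
\[
\KL(\mathbf P|\mathbf Q)\le\sum_{i=l+1}^k\E\,\mathrm{kl}\big(pS_i'\,|\,pS(X_{i-1}')\big)
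\lesssim p\sum_{i=l+1}^k\Big(\eps^2+\E\,\Phi\big(|\Delta(X_i^-)-\Delta(X_{i-1}')|\big)\Big)\lesssim R^6\delta^2 .
\]
Under $\mathbf Q$, given $V$, the sequence $(J_i)$ is a two-state Markov chain. Its invariant law is $(\rho_0,\rho_1)=(\rho(V),1-\rho(V))$, and its second eigenvalue lies in $[0,1-p]$. Hence $\mathbf Q(J_k=a|V)\le\rho_a+e^{-pj}$ for $a\in\{0,1\}$. Moreover, $1/\rho_a\le e^{C(1+|V|^2)}$. Since $pj\ge C_2R^2$, choosing $C_2$ large gives
\[
\max_a\log\frac{\mathbf Q(J_k=a|V)}{\rho_a}\lesssim\delta^2+|V|^2\mathbf 1_{|V|>2R}\lesssim\delta^2+|U-V|^2+|U|^2\mathbf 1_{|U|>R}.
\]
The right side has mean $\mathcal O(\delta^2)$. The map $(y,a)\mapsto\iota^ay$ sends $\bar\pi(dy)\rho_a(y)$ to $\pi$. By data processing, the chain rule and (\ref{KV}),
\[
\KL(\law X_k'|\pi)\le\KL(\law V|\bar\pi)+\KL(\mathbf P|\mathbf Q)+C\delta^2\lesssim R^6\delta^2 .
\]
Together with (\ref{tal}) and (\ref{XX}), this proves (\ref{goal}).
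\end{proof}

\section{Discretization error}\label{app:disc}

\begin{proof}[Proof of Theorem \ref{t:disc}]
\textbf{Step 1: absorbing the gradient noise.}
This step gives an $L^8$ form of the Gaussian convolution estimate used by Paulin \& Whalley (2026). Write $\sqrt\eta\,\xi_k=W_{t_k}-W_{t_{k-1}}$ for a Brownian motion $W$, whose path up to $t_k$ we include in $\cF_k$. For $t\in[t_{k-1},t_k)$, let
\[
O_t=\sqrt{2T}(W_t-W_{t_{k-1}})-(t-t_{k-1})\zeta_k,\qquad \cG_t=\cF_{k-1}\vee\sigma(O_s:t_{k-1}\le s\le t),
\]
and let $\bar\zeta_t=\E[\zeta_k|\cG_t]$. Given $\cF_{k-1}$, the vector $\zeta_k$ takes finitely many values. By the innovation theorem and the filtering equation (Liptser \& Shiryaev, 2001, Chapters 7--8), $dB_t=(2T)^{-1/2}(dO_t+\bar\zeta_tdt)$ defines a $(\cG_t)$-Brownian motion, and
\[
d\bar\zeta_t=-\mathrm{Cov}(\zeta_k|\cG_t)(2T)^{-1/2}dB_t,\qquad\bar\zeta_{t_{k-1}}=0 .
\]
The covariance is $\mathcal O(1+|\beta_{k-1}|^2)$. The Burkholder--Davis--Gundy inequality and Lemma \ref{l:mom} give $\|\bar\zeta_t\|_8\lesssim\sqrt\eta$. Also $\E[\bar\zeta_t|\cF_{k-1}]=0$, and
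\begin{equation}\label{inn}
\beta_k^-=\beta_{k-1}-\eta\nabla G(\beta_{k-1})+\sqrt{2T}(B_{t_k}-B_{t_{k-1}})-\int_{t_{k-1}}^{t_k}\bar\zeta_t\,dt .
\end{equation}
Given $\cF_{k-1}$, the likelihood of the batch depends on the path of $O$ only through its endpoint. So the conditional probability of a swap given $\cG_{t_k-}$ is $p\widetilde S_k$.

\medskip\noindent\textbf{Step 2: the coupling.}
Let $Y_0=\beta_0$ and $D_k=\beta_k-Y_{t_k}$. On $[t_{k-1},t_k)$, let $Y$ solve (\ref{sde}) with this $B$, $\lambda_t=1$ and $u_t=(C_L+2)D_{k-1}$. Swap $Y$ at $t_k$ exactly when the algorithm swaps.

By (\ref{moll}), $|b^1_t(y)|\lesssim1+|y|$, and $M^1_t$ is bounded. Hence on this interval
\begin{equation}\label{local}
\|Y_t-Y_{t_{k-1}}\|_8\lesssim\sqrt\eta\,(1+\|D_{k-1}\|_8),\qquad \|Y_t\|_8\lesssim1+\|D_{k-1}\|_8 .
\end{equation}
Integrate Lemma \ref{l:euler} over the interval, using $\widehat Y_{t_{k-1}}=Y_{t_{k-1}}-\eta\nabla G_\eta(Y_{t_{k-1}})$ and $\widehat Y_{t_k-}=Y_{t_k-}$. Subtracting from (\ref{inn}) gives
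\[
\beta_k^--Y_{t_k-}=\big(1-(C_L+2)\eta\big)D_{k-1}-\eta\big(\nabla G(\beta_{k-1})-\nabla G(Y_{t_{k-1}})\big)+\mathcal N_k+\mathcal R_k,
\]
where $\E[\mathcal N_k|\cF_{k-1}]=0$, $\|\mathcal N_k\|_8\lesssim\eta^{3/2}$ and $\|\mathcal R_k\|_8\lesssim\eta^2(1+\|D_{k-1}\|_8)$. The first two terms together have norm at most $(1-2\eta)|D_{k-1}|$. A simultaneous swap preserves the distance. By (\ref{smooth}) and Young's inequality,
\[
\|D_k\|_8^2\le(1+\eta)\big((1-2\eta)^2\|D_{k-1}\|_8^2+C\eta^3\big)+C\eta^3(1+\|D_{k-1}\|_8^2)\le(1-\eta)\|D_{k-1}\|_8^2+C\eta^3 .
\]
Since $D_0=0$, we conclude that $\sup_k\|D_k\|_8\lesssim\eta$.

\medskip\noindent\textbf{Step 3: verification of (\ref{pert}).}
The first and third conditions are now immediate. The second follows from Lemma \ref{l:swap}, (\ref{kl}) and
\[
\|\Delta(\beta_k^-)-\Delta(Y_{t_k-})\|_2\lesssim\big\|1+|\beta_k|+|Y_{t_k}|\big\|_4\,\|D_k\|_4\lesssim\eta .
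\]
For the fourth, let $t\in[t_{k-1},t_k)$. By (\ref{local}) and Markov's inequality, $\PP(|Y_t-\beta_{k-1}|>1)\lesssim\eta^4\le\delta^4$. Lemma \ref{l:mom} applies with $q=4\log(1/\delta)\le4\log(1/\eta)$ and gives $\PP(|\beta_{k-1}|>Cq)\le e^{-q}=\delta^4$.
\end{proof}

\section{Proof of technical lemmas}

We use the standard 2-smoothness inequality. For $q\ge2$ and random vectors with $\E[\mathcal N|X]=0$,
\begin{equation}\label{smooth}
\|X+\mathcal N\|_q^2\le\|X\|_q^2+(q-1)\|\mathcal N\|_q^2 .
\end{equation}
Indeed, $t\mapsto\|X+t\mathcal N\|_q^2$ has zero derivative at $0$, and by H\"older's inequality its second derivative is at most $2(q-1)\|\mathcal N\|_q^2$.

\begin{tlemma}[Uniform moments]\label{l:mom}
There is a constant $C$ such that $\sup_k\|\beta_k\|_q\le Cq$ for $2\le q\le1/(C\eta)$, whatever the swaps are.
\end{tlemma}
\begin{proof}
Smoothness and dissipativity give $|x-\eta\nabla G(x)|^2\le(1-2a_0\eta+C\eta^2)|x|^2+C\eta$. The noise $\sqrt{2\eta T}\xi_k-\eta\zeta_k$ is conditionally centered, and its squared $L^q$ norm is at most $Cq\eta+C\eta^2\|\beta_{k-1}\|_q^2$. Swaps preserve the norm, so (\ref{smooth}) gives
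\[
\|\beta_k\|_q^2\le(1-2a_0\eta+Cq\eta^2)\|\beta_{k-1}\|_q^2+Cq^2\eta\le(1-a_0\eta)\|\beta_{k-1}\|_q^2+Cq^2\eta .
\]
Finally, $\|\beta_0\|_q^2\lesssim q$ by Assumption \ref{as3}.
\end{proof}

The next change of variables plays the role of the stationary Poisson corrector of Pedrotti \& Whalley (2026). Because of the choice of $M^\lambda_t$, it works pathwise.

\begin{tlemma}[Euler coordinates]\label{l:euler}
Let $Y$ solve (\ref{sde}) with progressive $\lambda_t\in[0,1]$ and $u_t$, and put $\widehat Y_t=Y_t-\vartheta_t\nabla G_\eta(Y_t)$. Between grid times,
\[
d\widehat Y_t=\big(u_t+\mathcal O(\eta)(1+|Y_t|+|u_t|)\big)dt+\big(\sqrt{2T_{\lambda_t}}+\mathcal O(\eta)\big)dB_t,
\]
with deterministic implied constants.
\end{tlemma}
\begin{proof}
It\^o's formula gives $d\widehat Y=\nabla G_\eta\,dt+(I-\vartheta A)\,dY-\vartheta\,M^\lambda\!:\!\nabla^3G_\eta\,dt$. The two terms $\vartheta\,T_\lambda\!:\!\nabla^3G_\eta$ cancel. The remaining drift is
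\[
u-\vartheta Au+(\nabla G_\eta-\nabla G)+\vartheta^2\Big(A^2\nabla G-A\,(T_\lambda\!:\!\nabla^3G_\eta)-(T_\lambda A)\!:\!\nabla^3G_\eta\Big).
\]
The diffusion coefficient is $\sqrt{2T_\lambda}\,(I-\vartheta A)(I+\vartheta A)^{1/2}$. Now use $\vartheta\le\eta$ and (\ref{moll}).
\end{proof}

Part (a) of the last lemma is a perturbed variant of an entropy inequality of Miclo (1997).

\begin{tlemma}[Entropy under perturbations]\label{l:ent}
(a) Let the Markov kernel $P$ preserve a probability measure $\pi_*$. Let $Y$ be $\cG$-measurable, and put $\chi=\E\,\KL(\law(Y^+|\cG)\,|\,P(Y,\cdot))$. If $\KL(\law Y|\pi_*)+\chi<\infty$, then $Y^+$ has a $\pi_*$-density $f$, and
\[
\KL(\law Y^+|\pi_*)+\big(1-\|P\sqrt f\|_{\pi_*}^2\big)\le\KL(\law Y|\pi_*)+2\chi .
\]
The term in parentheses is non-negative.

(b) Let $(\pi_*,\lambda(\cdot))$ be $(\pi,1)$ or $(\bar\pi,\rho)$, and let $\cE_*(g)=\int\nabla g\cdot T_\lambda\nabla g\,d\pi_*$. Let $Y$ solve (\ref{sde}) on $[s,t]$ with $\lambda_{t'}=\lambda(Y_{t'})$, square-integrable $u$ and $\KL(\law Y_s|\pi_*)<\infty$. Then $\law Y_{t'}=f_{t'}\pi_*$, and
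\[
\KL(\law Y_t|\pi_*)+\int_s^t\cE_*(\sqrt{f_{t'}})\,dt'\le\KL(\law Y_s|\pi_*)+\tau_1^{-1}\int_s^t\E|u_{t'}|^2dt' .
\]
Moreover, the transition operators $P_{s,t}$ of the equation with $u=0$ satisfy
\begin{equation}\label{move}
\|g-P_{s,t}g\|_{\pi_*}^2\le(t-s)\,\cE_*(g).
\end{equation}
\end{tlemma}
\begin{proof}
(a) Let $g$ be positive, bounded and bounded away from zero. Two applications of the Donsker--Varadhan inequality give
\[
\E\log g^2(Y^+)\le2\chi+\E\log(Pg)^2(Y)\le2\chi+\KL(\law Y|\pi_*)+\log\|Pg\|_{\pi_*}^2 .
\]
Since $\|Pg\|_{\pi_*}\le\|g\|_{\pi_*}$, the law of $Y^+$ has finite relative entropy. Let $g$ run through truncations of $\sqrt f$, and use $\log x\le x-1$.

(b) The equation with $u=0$ is well posed and non-explosive. Its generator $\pi_*^{-1}\dv(\pi_*M_t^\lambda\nabla\,\cdot\,)$ has a closed form $\cE_t$ with $\frac12\cE_*\le\cE_t\le\frac32\cE_*$. Thus $P_{s,t}$ preserves $\pi_*$. The function $g_s=P_{s,t}g$ is continuous in $L^2(\pi_*)$ and satisfies the energy identities of the backward equation:
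\[
\frac d{ds}\|g_s\|_{\pi_*}^2=2\cE_s(g_s),\qquad-\frac d{ds}\|g_s-g\|_{\pi_*}^2=-2\cE_s(g_s,g_s-g)\le\tfrac12\cE_s(g).
\]
The second identity is for $\cE_*(g)<\infty$, and it gives (\ref{move}). The first, with the lower semicontinuity of $\cE_*$, gives for all $g\in L^2(\pi_*)$
\begin{equation}\label{lsc}
\liminf_{s\uparrow t}\frac{\|g\|_{\pi_*}^2-\|P_{s,t}g\|_{\pi_*}^2}{t-s}\ge\cE_*(g).
\end{equation}
Girsanov's theorem and $M^\lambda_t\succeq\frac{\tau_1}2I$ give
\begin{equation}\label{gir}
2\,\E\,\KL\big(\law(Y_t|\cG_s)\,\big|\,P_{s,t}(Y_s,\cdot)\big)\le\tau_1^{-1}\int_s^t\E|u_{t'}|^2dt' .
\end{equation}
By (a), applied on subintervals, the function $t'\mapsto\KL(\law Y_{t'}|\pi_*)-\tau_1^{-1}\int_s^{t'}\E|u|^2$ is non-increasing. By (a) and (\ref{lsc}), its derivative is at most $-\cE_*(\sqrt{f_{t'}})$ wherever it exists. The increment of a non-increasing function is at most the integral of its derivative, which proves the claim.
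\end{proof}

\section{Proof of the lower bounds}\label{app:low}

Fix a non-zero $\varphi\ge0$ in $C_c^\infty((2,3)\times(-3,-2))$, and put $\psi=\varphi\circ\iota-\varphi$. Constants here may depend on $\varphi$, on $r$ in part (a), and on $n$ in part (b).

We use the notation from the proof of Lemma \ref{l:swap}. Let $S_k^\circ=\E_0h(\Delta(\beta_k^-)+Z)$ be the swapping rate with a fresh batch and no correction. The function $h$ is $1$-Lipschitz with values in $[0,1]$, and $|\varpi-1|\lesssim\theta_k$ when $\theta_k\le1$. Thus $|\widetilde S_k-S_k^\circ|\lesssim\theta_k\sigma_k+\theta_k^2+|c_k|$, and
\begin{equation}\label{fresh}
\E|\widetilde S_k-S_k^\circ|\lesssim\sqrt{\eta v}+\eta+\E|c_k| .
\end{equation}

Suppose that $\psi(\beta_k^-)\ne0$ and $|\beta_k^--\widehat\beta|<1$. Let $y$ be the displacement of the particle in $(2,3)$ from its control variate. Under $\E_0$, the variable $Z$ has the law of $C_\tau y\Sigma_n$, where $\Sigma_n$ is the average of $n$ independent signs. Note that $1/\sqrt3\le\sqrt n\,\E|\Sigma_n|\le1$. Taylor expansion gives
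\begin{equation}\label{tay}
S_k^\circ-S(\beta_k^-)=
\begin{cases}
-\frac12C_\tau|y|\,\E|\Sigma_n|+\mathcal O(y^2/n)&\text{(Metropolis)},\\[2pt]
\frac12h''(\Delta(\beta_k^-))\,C_\tau^2y^2/n+\mathcal O(y^4/n^2)&\text{(logistic)}.
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:low}(a)]
Let $\mathcal L\varphi=T\!:\!\nabla^2\varphi-\nabla G\cdot\nabla\varphi$ and $e_k=\E[(\widetilde S_k-S(\beta_k^-))\psi(\beta_k^-)]$. Taylor expansion, Lemma \ref{l:mom} and $\PP(\beta_k\ne\beta_k^-)\le r\eta$ give
\[
\eta^{-1}\big(\mu_k(\varphi)-\mu_{k-1}(\varphi)\big)=\mu_{k-1}(\mathcal L\varphi)+r\mu_k(S\psi)+re_k+\mathcal O(\eta).
\]
Both $\mathcal L\varphi$ and $S\psi$ are Lipschitz and have mean zero under $\pi$. Averaging over $k$, we obtain
\begin{equation}\label{ces}
\limsup_{k\to\infty}\Big|\frac1k\sum_{i\le k}e_i\Big|\le C(\cB+\eta).
\end{equation}

Write $k=k_0+j$, where $m$ divides $k_0$ and $0\le j<m$. If $j=0$, then $S_k^\circ=S(\beta_k^-)$. For $j\ge1$, put
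\[
\Upsilon=(j\eta/n)^{-\gamma}\big(S_k^\circ-S(\beta_k^-)\big)\psi(\beta_k^-).
\]
We have $|S_k^\circ-S(\beta_k^-)|\lesssim\sigma_k^{2\gamma}$, because $h$ is Lipschitz and, for the logistic test, $h''$ is bounded and $\E_0Z=0$. By Lemma \ref{l:var}, $\Upsilon$ is bounded in $L^2$.

With probability at least $1-rm\eta$, no swap occurs at iterations $k_0+1,\dots,k-1$. On this event $\widehat\beta=\beta_{k_0}$, and $\beta_k^--\beta_{k_0}$ equals $\sqrt{2j\eta T}\,\xi$ up to an error that is $\mathcal O(j\eta)$ in $L^2$. Here $\xi=j^{-1/2}(\xi_{k_0+1}+\dots+\xi_k)$ is standard normal and independent of $\beta_{k_0}$. By (\ref{tay}), $\Upsilon-\Upsilon^\circ\to0$ in probability as $m\eta\to0$, uniformly in $k_0,j,n$, where
\[
\Upsilon^\circ=
\begin{cases}
-\frac{C_\tau}{\sqrt2}\sqrt n\,\E|\Sigma_n|\,\big(\sqrt{\tau_2}\,|\xi^{(2)}|\,\varphi(\iota\beta_{k_0})-\sqrt{\tau_1}\,|\xi^{(1)}|\,\varphi(\beta_{k_0})\big)&\text{(Metropolis)},\\[3pt]
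C_\tau^2h''(-1)\,\big(\tau_2|\xi^{(2)}|^2\varphi(\iota\beta_{k_0})+\tau_1|\xi^{(1)}|^2\varphi(\beta_{k_0})\big)&\text{(logistic)}.
\end{cases}
\]
We used $h''(-1)=-h''(1)>0$. By the $L^2$ bound, the convergence also holds in $L^1$.

If $\beta_{k_0}$ had law $\pi$, then $\E\Upsilon^\circ$ would have a fixed sign and would be bounded away from zero, uniformly in $n$. For the Metropolis test this uses $\pi(\varphi\circ\iota)=\pi(\varphi)$ and $\tau_2>\tau_1$. By Theorem \ref{t:main}, $\W(\mu_{k_0},\pi)$ is as small as we like when $m\eta$ is small and $k_0$ is large. In this regime $\E\Upsilon$ has the same sign, and $|\E\Upsilon|\ge c$.

For $m\ge2$ we have $\frac1m\sum_{j<m}(j/m)^\gamma\ge1/4$. Hence (\ref{fresh}) and (\ref{ces}) give
\[
cv^\gamma\le C\big(\cB+\eta+\sqrt{\eta v}+\sup\nolimits_k\E|c_k|\big).
\]
For the Metropolis test, the last two terms are $o(\sqrt v)$ as $m\eta\to0$. For the logistic test, $c_k=0$ and $C\sqrt{\eta v}\le cv/2+C'\eta$. The claim follows in both cases.
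\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}(b)]
Lemmas \ref{l:var} and \ref{l:mom} and the estimate (\ref{fresh}) also hold for $p=1$. Here $v=\mathcal O(\eta)$. Let $k$ be even, and let $\Omega$ be the union of $[\frac32,\frac72]\times[-\frac72,-\frac32]$ and its image under $\iota$. Let $I$ be the indicator that iteration $k+1$ does not swap, and put
\[
\varrho=(\beta_{k+1}^--\beta_k)+\iota^{1-I}(\beta_{k+2}^--\beta_{k+1}).
\]
Then $\E|\E[\varrho|\cF_k]|=\mathcal O(\eta)$ and $\E|\varrho|^2=\mathcal O(\eta)$. Outside an event of probability $\mathcal O(\eta)$, both increments are shorter than $1/4$, and we distinguish two cases.

If $\beta_k\notin\Omega$, then $\varphi(\beta_{k+2})=\varphi(\beta_k)=0$. If $\beta_k\in\Omega$, both particles stay on the plateaus. The control variate is refreshed at iteration $k+2$, so $\widetilde\Delta_{k+2}=0$, and that swap fails with conditional probability at most $|c_{k+2}|$. So, outside a further event of probability $\mathcal O(\eta)$, we have $\beta_{k+2}=\iota^I(\beta_k+\varrho)$ and
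\[
\varphi(\beta_{k+2})=\varphi(\beta_k+\varrho)+I\psi(\beta_k+\varrho).
\]
Since $\Delta=0$ on the plateaus, Lemma \ref{l:var} and (\ref{fresh}) give $\PP(I=1,\beta_k\in\Omega)=\mathcal O(\sqrt\eta)$. Taylor expansion and Cauchy--Schwarz now yield
\[
\mu_{k+2}(\varphi)-\mu_k(\varphi)=\E[I\psi(\beta_k)]+\mathcal O(\eta^{3/4}).
\]
At iteration $k+1$ the control variate is $\beta_k$. The expansion (\ref{tay}) applies equally when $\psi(\beta_k)\neq0$, with $y=\sqrt{2\tau_i\eta}\,\xi_{k+1}^{(i)}+\mathcal O(\eta)$, where $i$ is the index of the particle in $(2,3)$. With (\ref{fresh}), this gives a constant $c'>0$, independent of $\eta$, such that
\[
\E[I\psi(\beta_k)]=c'\sqrt\eta\;\mu_k(\phi)+\mathcal O(\eta),\qquad\phi=\sqrt{\tau_2}\,\varphi\circ\iota-\sqrt{\tau_1}\,\varphi .
\]
Summing over even $k$ shows that the long-run averages of $\mu_k(\phi)$ over even $k$ are $\mathcal O(\eta^{1/4})$. On the other hand, $\phi$ is Lipschitz and $\pi(\phi)=(\sqrt{\tau_2}-\sqrt{\tau_1})\,\pi(\varphi)>0$. Therefore $\liminf_{\eta\to0}\cB\ge\pi(\phi)/\mathrm{Lip}(\phi)>0$.
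\end{proof}

\end{document}
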